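# The price of a convex feasible set in exploration via linear loss perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of *exploration via linear loss perturbations* (EVILL) when the perturbed loss is minimised over a convex set that contains the true parameter. Without a constraint, EVILL has regret $\tilde O(\sqrt n)$ in self-concordant generalised linear bandits. We show that this rate survives every convex constraint in dimension $d\le5$, while for $d\ge6$ the worst-case regret is $\tilde\Theta(n^{(d-3)/(d-1)})$. The lower bound holds for every reward family, perturbation scale and regularisation parameter. The best warm-up length improves the exponent only to $(2d-6)/(3d-7)$. The $\sqrt n$ guarantee fails for the usual norm constraint when $d\ge7$, and for every convex body when $d\ge11$. Finally, we prove a lower bound for all methods that choose a feasible parameter from the data and act greedily on it, and show that EVILL attains it.

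## 1 INTRODUCTION

EVILL (Janz et al., 2024) explores by adding a random linear term to the model-fitting loss and acting greedily on the result. It is meant to be attached to existing fitting code. Such code often enforces prior knowledge, like a norm bound or a sign pattern, and EVILL accordingly takes a feasible set $\Theta'$ as an input. Its analysis, however, treats only $\Theta'=\mathbb R^d$. In that case the regret is $\tilde O(d^{3/2}\sqrt{n\dot\mu_\star})$ plus the cost of a warm-up, where $\dot\mu_\star$ is the reward variance of the best arm (see Perneczky et al., 2026, for a correction to the proof). The guarantees for reward perturbations of Kveton et al. (2020) and Sun et al. (2025) also concern unconstrained fits.

We ask how far the guarantee extends to convex sets $\Theta'$ that contain the true parameter. One might expect such a constraint to be harmless. The fit remains a convex problem, and optimistic algorithms use constrained maximum likelihood estimates without penalty (Lee et al., 2024). For EVILL, the constraint changes the exponent of $n$.

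Two earlier lower bounds are closest to ours. Hamidi and Bayati (2020) show that linear Thompson sampling can have linear regret over horizons exponential in $d$. That failure needs $d=\Omega(\log n)$ and is cured by inflating the perturbation. Zhang (2022, Proposition 1) shows that Thompson sampling with a uniform prior on $N$ models can wait $N$ rounds for the one model that favours the best arm. We borrow from these examples the use of a safe, uninformative arm, and from the second the idea of waiting for a rare model. Our bounds hold in a fixed dimension, for convex classes and for every inflation, and we match them from above. The upper bound cannot use a constant probability of optimism (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017), because that probability may be zero. It also needs no curvature of the arm set, unlike the analysis of Abeille et al. (2025).

Our contributions are as follows.

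- We prove a lower bound on the regret of constrained EVILL for every tuning (Theorem 1).
- We prove an upper bound for every convex feasible set. It matches the lower bound in the horizon, the warm-up length and $\dot\mu_\star$ (Theorem 2).
- We show that the failure occurs for every fixed convex body in dimension at least 11, including boxes and $\ell_1$-balls (Theorem 3).
- We show that no other data-driven choice of a feasible parameter improves the exponent after a short warm-up (Theorem 4).

## 2 PROBLEM SETTING

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_2^d$ for its unit ball, and $\|x\|_H^2=x^\top Hx$. Conditioning on the first $t$ rounds is indicated by $\mathbb P_t$ and $\mathbb E_t$. Unless stated otherwise, $c$ and $C$ are positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$ and constants depending on $d$, on the norm bound $S$ and on the reward family.

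**Bandits & regret.** Let $Q_u(dy)=e^{uy-\psi(u)}Q(dy)$, $u\in\mathbb R$, be a natural exponential family, with mean $\mu=\dot\psi$ and variance $\dot\mu$. In round $t$ the learner plays $X_t\in\mathcal X$ and observes $Y_t\sim Q_{X_t^\top\theta_\star}$. With $x_\star$ a best arm, the regret over $n\ge2$ rounds is
$$R(n)=\sum_{t=1}^n\big(\mu(x_\star^\top\theta_\star)-\mu(X_t^\top\theta_\star)\big).$$
We write $\dot\mu_\star=\dot\mu(x_\star^\top\theta_\star)$, and $\Delta_{\max}$ for the largest regret of a single round. We use the assumptions of Janz et al. (2024), together with a correct convex constraint.

**Assumption 1.** We have $0<\dot\mu\le L$ and $|\ddot\mu|\le M\dot\mu$ on $\mathbb R$, where without loss of generality $M\ge1$. The set $\mathcal X\subset B_2^d$ is compact and $\|\theta_\star\|\le S$. The set $\Theta'\subset\mathbb R^d$ is closed and convex, and contains $\theta_\star$.

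Gaussian and logistic bandits are covered. Integrating the bound on $\ddot\mu/\dot\mu$ gives
$$\dot\mu(u)\le e^{M|u-u'|}\dot\mu(u').\tag{1}$$

**Regularised negative log-likelihood.** For $\lambda>0$, let
$$\mathcal L_t(\theta)=\frac\lambda2\|\theta\|^2+\sum_{i\le t}\big(\psi(X_i^\top\theta)-Y_iX_i^\top\theta\big),\qquad H_t=\nabla^2\mathcal L_t(\theta_\star).$$
Let $\gamma\ge1$ be such that the events $\mathcal E_t=\{\|\nabla\mathcal L_t(\theta_\star)\|_{H_t^{-1}}\le\gamma\}$, $t\le n$, hold together with probability at least $1-1/n$ under any policy. By Janz et al. (2024, Appendix D), we may take
$$\gamma=C\big(\sqrt\lambda\,(S+1)+Md\lambda^{-1/2}\log(n+nL/\lambda)\big).$$

## 3 EVILL ON A FEASIBLE SET

The algorithm has a perturbation scale $a>0$ and starts with $\tau$ warm-up rounds, which count towards the regret. In each round $t>\tau$ it performs four steps.

1. Compute $\hat\theta_{t-1}=\arg\min_{\theta\in\Theta'}\mathcal L_{t-1}(\theta)$.
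2. Draw $W_t\sim\mathcal N(0,a^2\nabla^2\mathcal L_{t-1}(\hat\theta_{t-1}))$.
3. Compute $\theta_t=\arg\min_{\theta\in\Theta'}\mathcal L_{t-1}(\theta)+W_t^\top\theta$.
4. Play $X_t\in\arg\max_{x\in\mathcal X}x^\top\theta_t$.

This is Algorithm 1 of Janz et al. (2024), written for generalised linear bandits.

### 3.1 Why does a feasible set hinder exploration?

Informally, let $\Theta'$ be a unit ball, and suppose that the best arm beats a safe arm only on a cap of height $\epsilon$ around $\theta_\star$. The cap has radius about $\sqrt\epsilon$. The minimiser lands in it only when the perturbation points within an angle of about $\sqrt\epsilon$ of the right direction. This has probability about $\epsilon^{(d-1)/2}$, however large $a$ is. Meanwhile, the safe arm teaches the learner nothing. Taking $\epsilon=n^{-2/(d-1)}$ suggests regret $n\epsilon=n^{(d-3)/(d-1)}$.

Conversely, for any convex set and any arm, the perturbations that make that arm optimistic up to $\epsilon$ include a tube of radius about $\sqrt\epsilon$. Our upper bound chains such tubes. The exponent $(d-1)/2$ is the one found by Dudley (1974) and Bronshtein and Ivanov (1975) for approximating convex bodies by polytopes, and it arises for the same geometric reason.

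### 3.2 Relation to Thompson sampling

With Gaussian rewards, $\theta_t$ is a linear Thompson sample projected onto $\Theta'$ in the norm $\|\cdot\|_{H_{t-1}}$. All our results therefore apply to projected Thompson sampling. Theorem 4 also covers exact Thompson sampling with a prior supported on $\Theta'$.

## 4 RESULTS FOR GENERALISED LINEAR BANDITS

Assumption 1 holds throughout. Define
$$\alpha_k=0\quad\text{for }k\le5,\qquad\alpha_k=\frac{k-5}{2k-2}\quad\text{for }k\ge6.$$

### 4.1 A lower bound for every tuning

**Theorem 1.** *Fix the reward family, $d\ge6$ and an integer $m\ge64M^2d/\dot\mu(0)$ with $\tau=dm\le n/3$. Let $\mathcal X=\{0,e_1,\dots,e_d\}$, and let the warm-up play each $e_i$ exactly $m$ times. There are a Euclidean ball $\Theta'\subset B_2^d$ and a point $\theta_\star\in\Theta'$ with $\dot\mu_\star/\dot\mu(0)\in[1/2,2]$ such that, for every $a,\lambda>0$, with probability at least $1/1000$,*
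$$R(n)\ge c\sqrt{n\dot\mu_\star}\Big(\frac nm\Big)^{\alpha_d}+\frac{c\,\tau\dot\mu_\star}{M\sqrt d}.$$

The warm-up is the G-optimal design for these arms. The instance does not depend on $a$ or $\lambda$, so the bound holds even if they are tuned with knowledge of $\theta_\star$.

### 4.2 A matching regret guarantee

**Assumption 2.** We have $a\ge\gamma$ and, almost surely, $\max_{x\in\mathcal X}\|x\|_{H_\tau^{-1}}\le\beta$, where
$$\beta\le\min\{L^{-1/2},\,1/(4Ma\Gamma)\},\qquad\Gamma=3\sqrt d+3\sqrt{\log n}.$$

Janz et al. (2024) require $\max_x\|x\|_{V_\tau^{-1}}\le b$ for a small $b$, where $V_\tau=\lambda I+\sum_{i\le\tau}X_iX_i^\top$. This gives $\beta=b\sqrt\kappa$, with $\kappa=\max\{1,\max_{|u|\le S}1/\dot\mu(u)\}$. A rounded G-optimal design has $b^2=O(d/\tau)$ once $\tau\ge2d^2$ (see their Appendix B).

**Theorem 2.** *Let Assumption 2 hold and let the affine hull of $\Theta'$ have dimension $k\ge1$. Then*
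$$\mathbb ER(n)\le Ca\Gamma^2(\log n)^3\sqrt{d\log(e+nL/\lambda)}\;\sqrt{n\dot\mu_\star}\,(n\dot\mu_\star\beta^2)^{\alpha_k}+(\tau+2)\Delta_{\max}.$$

In the instance of Theorem 1, $\max_x\|x\|^2_{H_\tau^{-1}}\le4/(m\dot\mu_\star)$. The leading terms of the two theorems thus agree up to $a$, powers of $d$ and logarithms. Combining them gives the following.

**Corollary 1.** *Fix $d\ge6$, $S\ge1$ and the reward family. Let $\lambda\ge1$ and $a\ge\gamma$ be polylogarithmic in $n$. Suppose the warm-up follows a G-optimal design for $\tau=dm\le n/3$ rounds, and is long enough for Assumption 2. Then the worst-case expected regret under Assumption 1 is*
$$\tilde\Theta\big(\tau+\sqrt n\,(n/\tau)^{\alpha_d}\big).$$
*This is $\tilde\Theta(n^{(d-3)/(d-1)})$ for polylogarithmic $\tau$, and $\tilde\Theta(n^{(2d-6)/(3d-7)})$ for the best $\tau$.*

The last exponent exceeds $1/2$ for every $d\ge6$. As $d$ grows it tends to $2/3$, the exponent of explore-then-commit.

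### 4.3 Fixed feasible sets

The ball in Theorem 1 depends on $n$ and $m$. The failure persists when the feasible set is given in advance.

**Theorem 3.** *Fix the reward family, $d\ge7$ and a compact convex set $\Theta'\subset SB_2^d$ with non-empty interior. Let $\lambda\ge1$, $a\ge\gamma$ and $1/\beta$ be polylogarithmic in $n$. Suppose $\beta$ satisfies the bound in Assumption 2 and $a\Gamma\beta\le c'$, for a suitable constant $c'>0$. The following hold for large $n$, with $c'$ and the hidden constants depending on $\Theta'$.*

*(i) There are $d+1$ arms, a point $\theta_\star\in\Theta'$ and a warm-up of length $\tilde O(n^{2/(d+2)})$ satisfying Assumption 2 for which $R(n)=\tilde\Omega(n^{1-6/(d+2)})$ with probability at least $1/2$.*

*(ii) Let $\Theta'=SB_2^d$ and let $\tau$ be polylogarithmic. There are $d+1$ arms and a point $\theta_\star\in\Theta'$ such that, after any warm-up of length $\tau$ satisfying Assumption 2, $R(n)=\tilde\Omega(n^{1-2/(d-2)})$ with probability at least $1/2$.*

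A guarantee of the form $\tilde O(\sqrt n+\tau)$ under Assumption 2 is therefore false for the norm ball when $d\ge7$, and for every convex body when $d\ge11$.

### 4.4 Other perturbations

Call a method *proper* if in each round $t>\tau$ it chooses some $\theta_t\in\Theta'$ and plays a maximiser of $x^\top\theta_t$. The choice may depend on the past observations, internal randomness, $\Theta'$, $n$ and the reward family, but not otherwise on $\mathcal X$. This covers every perturbation of the loss or of the data that is followed by a fit over $\Theta'$. It excludes optimistic algorithms and the method of Zhang (2022), which consult the arm set when choosing $\theta_t$.

**Theorem 4.** *Let $k\ge3$, $m\ge0$ and $\tau=2km\le n/2$. Put $r=\min\{1/(2M),(6m\dot\mu(0))^{-1/2}\}$ and $\Theta'=\{1\}\times rB_2^k$. For every proper method there are an arm set, a point $\theta_\star\in\Theta'$ and a G-optimal warm-up of length $\tau$ such that, with probability at least $1/2$,*
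$$R(n)\ge\tfrac1{32}\,\dot\mu(0)\,r\,n^{(k-3)/(k-1)}.$$

For $k\ge5$ and polylogarithmic $\tau$, this is the rate of Theorem 2. In this regime, EVILL is minimax optimal among proper methods over $k$-dimensional convex sets, up to logarithms.

**Remark 1.** Our lower bounds place $\theta_\star$ on the relative boundary of $\Theta'$, and some proximity to the boundary is necessary. By Lemma 1 below, the constraint is inactive with high probability if the interior of $\Theta'$ contains the ellipsoid $\{\theta:\|\theta-\theta_\star\|_{H_\tau}\le2a\Gamma\}$.

## 5 CONCLUSION

The $\sqrt n$ guarantee of EVILL extends to all convex feasible sets exactly when $d\le5$. In higher dimensions, a worst-case $\sqrt n$ rate after a short warm-up requires either sampling parameters known to be false or consulting the arm set. We have not determined the exact exponent for each fixed feasible set. For the norm ball with $d\ge7$, it lies between $1-2/(d-2)$ and $1-2/(d-1)$.

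## A PRELIMINARIES AND THE GOOD EVENTS

Let Assumption 2 hold, fix $t>\tau$ and write $H=H_{t-1}$. Choose a $d\times k$ matrix $U$ whose columns span the directions of the affine hull of $\Theta'$, with $U^\top HU=I_k$. Since $H^{1/2}UU^\top H^{1/2}$ is an orthogonal projection, $\|U^\top x\|\le\|x\|_{H^{-1}}$, with equality when $k=d$. Define
$$K=\{y:\theta_\star+aUy\in\Theta'\},\qquad\Phi(y)=a^{-2}\mathcal L_{t-1}(\theta_\star+aUy)-a^{-1}\nabla\mathcal L_{t-1}(\theta_\star)^\top Uy,$$
$$T(\xi)=\arg\min_{y\in K}\ \Phi(y)-\xi^\top y.$$
We have $0\in K$ and $\nabla\Phi(0)=0$, so $T(0)=0$. Put
$$\bar\xi=-a^{-1}U^\top\nabla\mathcal L_{t-1}(\theta_\star),\qquad\xi_t=\bar\xi-a^{-1}U^\top W_t.$$
Then $\hat\theta_{t-1}=\theta_\star+aUT(\bar\xi)$ and $\theta_t=\theta_\star+aUT(\xi_t)$.

**Lemma 1.** *(i) If $\|y\|\le2\Gamma$, then $e^{-1/2}H\preceq\nabla^2\mathcal L_{t-1}(\theta_\star+aUy)\preceq e^{1/2}H$.*

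*(ii) If $\|\xi\|,\|\xi'\|\le\Gamma$, then $\|T(\xi)\|\le2\|\xi\|$ and*
$$(\xi'-\xi)^\top(T(\xi')-T(\xi))\ge\tfrac12\|T(\xi')-T(\xi)\|^2.$$

*(iii) On $\mathcal E_{t-1}$, the conditional density of $\xi_t$ is at least $e^{-18k}$ on $3\sqrt kB_2^k$, and $\mathbb P_{t-1}(\|\xi_t\|>\Gamma)\le n^{-2}$.*

*Proof.* (i) Every arm satisfies $|x^\top aUy|\le2a\beta\Gamma\le1/(2M)$. Apply (1).

(ii) Let $y=T(\xi)\ne0$. First-order optimality, tested at $0\in K$, gives $\nabla\Phi(y)^\top y\le\xi^\top y$. Integrating $\nabla^2\Phi$ from $0$ to $y$ and using (i),
$$e^{-1/2}\min\{\|y\|,2\Gamma\}\le\nabla\Phi(y)^\top y/\|y\|\le\|\xi\|\le\Gamma.$$
Since $2e^{-1/2}>1$, the minimum is $\|y\|$, and so $\|y\|\le2\|\xi\|$. Now let $y'=T(\xi')$. Adding the optimality conditions at $y$ and $y'$ gives
$$(\xi'-\xi)^\top(y'-y)\ge(\nabla\Phi(y')-\nabla\Phi(y))^\top(y'-y).$$
By (i), the right side is at least $\|y'-y\|^2/2$.

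(iii) On $\mathcal E_{t-1}$ we have $\|\bar\xi\|\le\gamma/a\le1$. Given the past, $\xi_t$ is Gaussian with mean $\bar\xi$ and covariance $\nabla^2\Phi(T(\bar\xi))$. By (i) and (ii), this covariance lies between $I/2$ and $2I$. The density on $3\sqrt kB_2^k$ is thus at least $(4\pi)^{-k/2}e^{-16k}\ge e^{-18k}$. By Gaussian concentration, $\|\xi_t\|\le1+\sqrt2(\sqrt k+2\sqrt{\log n})\le\Gamma$ with probability at least $1-n^{-2}$. ∎

Define $\mathcal G_t=\mathcal E_{t-1}\cap\{\|\xi_t\|\le\Gamma\}$. These events hold together for all $\tau<t\le n$ with probability at least $1-2/n$. On $\mathcal G_t$,
$$\|\theta_t-\theta_\star\|_{H_{t-1}}\le2a\Gamma.\tag{2}$$

## B PROOF OF THE REGRET GUARANTEE (THEOREM 2)

We keep the notation of Appendix A. For an arm $x$, define its gap, its width and its perturbed value by
$$\Delta(x)=(x_\star-x)^\top\theta_\star,\qquad\omega_t(x)=a\|U^\top x\|,\qquad f_x(\xi)=ax^\top UT(\xi)-\Delta(x).$$
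Then $\omega_t(x)\le a\|x\|_{H^{-1}}\le a\beta$, and $X_t$ maximises $f_x(\xi_t)$ over $x\in\mathcal X$.

### B.1 A substitute for optimism

**Claim 1.** *If $\xi'=\xi+su+z$ with $s>0$ and $\|\xi\|,\|\xi'\|\le\Gamma$, then $u^\top(T(\xi')-T(\xi))\ge-\|z\|^2/(2s)$.*

*Proof.* Let $y=T(\xi')-T(\xi)$. Lemma 1(ii) gives $su^\top y\ge\|y\|^2/2-z^\top y\ge-\|z\|^2/2$. ∎

Let $\rho=\max\{2,(k-1)/2\}$, so that $\alpha_k=1/2-1/\rho$. Put $\ell=\lceil\log_2n\rceil$, $A=4e^{45}\ell^3$ and
$$\Omega_t=\frac{a\beta}n+\big(\mathbb E_{t-1}[\omega_t(X_t)^\rho\mathbf 1_{\mathcal G_t}]\big)^{1/\rho}.$$
The next lemma supplies an arm with small gap and small width. It plays the role of the unsaturated arm of Agrawal and Goyal (2013).

**Lemma 2.** *On $\mathcal E_{t-1}$, some arm $\bar x$ satisfies $\omega_t(\bar x)\le A\Omega_t$ and $\Delta(\bar x)\le7kA\Omega_t$.*

*Proof.* We construct points $\zeta_j\in\mathbb R^k$ and arms $x_j$, of widths $w_j=\omega_t(x_j)$, such that
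$$\|\zeta_j\|\le3\sqrt k\,j/\ell,\qquad w_j\le2^{-j}a\beta,\qquad f_{x_j}(\zeta_j)\ge-kA\Omega_t\,j/\ell.\tag{3}$$
Start with $\zeta_0=0$ and $x_0=x_\star$. Stop as soon as $w_j\le A\Omega_t$. This happens by $j=\ell$, because $2^{-\ell}a\beta\le\Omega_t$.

Suppose we have not stopped at $j$, so that $j<\ell$. Let $u=aU^\top x_j/w_j$ and $q^2=A\Omega_t/(\ell^2w_j)$, and note that $q<1/\ell$. Let $\mathcal B$ be the set of points $\zeta_j+su+z$, where $s\in[1/\ell,2/\ell]$ and $z$ ranges over a centred cube of side $q$ in $u^\perp$. Its points have norm at most $3\sqrt k(j+1)/\ell\le3\sqrt k$, and its volume is $q^{k-1}/\ell\ge q^{2\rho}/\ell$. Since $k\le5\rho/2$, Lemma 1(iii) gives
$$\mathbb P_{t-1}(\xi_t\in\mathcal B)\ge\frac{e^{-45\rho}}{\ell}\Big(\frac{4e^{45}\ell\,\Omega_t}{w_j}\Big)^\rho\ge\Big(\frac{4\Omega_t}{w_j}\Big)^\rho.$$
On the other hand, Markov's inequality gives
$$\mathbb P_{t-1}\big(\mathcal G_t\cap\{\omega_t(X_t)>w_j/2\}\big)\le(2\Omega_t/w_j)^\rho.$$
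The event $\xi_t\in\mathcal B$ implies $\mathcal G_t$. Hence there are a point $\zeta_{j+1}\in\mathcal B$ and a maximiser $x_{j+1}$ of $x\mapsto f_x(\zeta_{j+1})$ with $w_{j+1}\le w_j/2$. By Claim 1, with $\|z\|^2\le kq^2$ and $s\ge1/\ell$,
$$f_{x_{j+1}}(\zeta_{j+1})\ge f_{x_j}(\zeta_{j+1})\ge f_{x_j}(\zeta_j)-\frac{w_jkq^2\ell}2=f_{x_j}(\zeta_j)-\frac{kA\Omega_t}{2\ell}.$$
This proves (3) for $j+1$.

At the final index, take $\bar x=x_j$. Since $\|T(\zeta_j)\|\le6\sqrt k$, (3) gives $\Delta(\bar x)\le kA\Omega_t+6\sqrt k\,A\Omega_t$. ∎

### B.2 Summing over rounds

On $\mathcal G_t$ we have $\|T(\xi_t)\|\le2\Gamma$. The choice of $X_t$ then gives, for every arm $x$,
$$\Delta(X_t)\le\Delta(x)+2\Gamma\big(\omega_t(x)+\omega_t(X_t)\big).$$
Taking $x=x_\star$ shows that $\Delta(X_t)\le4\Gamma a\beta\le1/M$. By (1), the regret $r_t$ of round $t$ is at most $e\dot\mu_\star\Delta(X_t)$, and $\dot\mu(X_t^\top\theta_\star)\ge\dot\mu_\star/e$.

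Now take $x=\bar x$. We have $7k\le\Gamma^2$, $2\Gamma\le\Gamma^2$ and $\mathbb E_{t-1}[\omega_t(X_t)\mathbf 1_{\mathcal G_t}]\le\Omega_t$, so
$$\mathbb E[r_t\mathbf 1_{\mathcal G_t}]\le3e\Gamma^2A\,\dot\mu_\star\,\mathbb E\Omega_t.\tag{4}$$

We finish with the elliptical potential argument. For $t>\tau$, the numbers $s_t=\dot\mu(X_t^\top\theta_\star)\|X_t\|^2_{H_{t-1}^{-1}}$ are at most $L\beta^2\le1$. Therefore
$$\sum_{t>\tau}s_t\le2\sum_{t>\tau}\log(1+s_t)=2\log\frac{\det H_n}{\det H_\tau}\le2d\log(e+nL/\lambda).$$
With $D=2ed\log(e+nL/\lambda)$, it follows that
$$\sum_{t>\tau}\omega_t(X_t)^\rho\mathbf 1_{\mathcal G_t}\le(a\beta)^{\rho-2}a^2D/\dot\mu_\star.$$
Jensen's inequality and $\dot\mu_\star\beta^2\le1$ now give
$$\dot\mu_\star\sum_{t>\tau}\mathbb E\Omega_t\le a\beta\dot\mu_\star+aD^{1/\rho}(n\dot\mu_\star)^{1-1/\rho}\beta^{1-2/\rho}\le2a\sqrt D\sqrt{n\dot\mu_\star}\,(n\dot\mu_\star\beta^2)^{\alpha_k}.$$
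Insert this in the sum of (4) over $t$. The warm-up and the rounds in which $\mathcal G_t$ fails add at most $(\tau+2)\Delta_{\max}$ in expectation. ∎

## C PROOF OF THE LOWER BOUND (THEOREM 1)

We need a small-ball estimate that remains useful when the perturbation is tiny.

**Claim 2.** *Let $W\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, with $s^2I\preceq\Sigma\preceq8s^2I$. For all $g\in\mathbb R^p$ and $\varrho>0$,*
$$\mathbb P(\|W+g\|\le\varrho)\le\Big(\frac{6\varrho}{\max\{s\sqrt p,\|g\|\}}\Big)^p.$$

*Proof.* A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/p)^{p/2}$. The density of $W$ at $w$ is at most $(2\pi s^2)^{-p/2}e^{-\|w\|^2/(16s^2)}$. The probability is therefore at most $(e\varrho^2/(ps^2))^{p/2}$, which gives the bound with $s\sqrt p$.

The bound with $\|g\|$ is trivial unless $\varrho\le\|g\|/2$. In that case we gain a factor $e^{-x}$, with $x=\|g\|^2/(64s^2)$. Since $e^{-x}\le(p/(2ex))^{p/2}$, the probability is at most $(32\varrho^2/\|g\|^2)^{p/2}$. ∎

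**The instance.** Put
$$v=\dot\mu(0),\quad p=d-1,\quad r=(mv)^{-1/2},\quad c_0=\frac1{4M\sqrt d},\quad\epsilon=600^{-2}\Big(\frac m{4n}\Big)^{2/p}.$$
The condition on $m$ gives $c_0\ge2r$. Let
$$o=-\big((1-\epsilon)r,c_0,\dots,c_0\big),\qquad\Theta'=o+rB_2^d,\qquad\theta_\star=o+re_1.$$
Every coordinate of every $\theta\in\Theta'$ has magnitude at most $3/(8M)$. By (1), all variances $\dot\mu(x^\top\theta)$ lie in $[v/2,2v]$. The coordinates $2,\dots,d$ are negative on $\Theta'$, so only the arms $0$ and $e_1$ are played after the warm-up. The best arm is $e_1$, and each play of $0$ costs at least $v\epsilon r/2$.

Let $h=\lambda+mv$. Call round $t>\tau$ *typical* if $e_1$ has so far been played at most $2m$ times and $g=\nabla\mathcal L_{t-1}(\theta_\star)$ satisfies $|g_1|\le4hr$ and $|g_2|\ge hr/4$.

**Lemma 3.** *In a typical round, $\mathbb P_{t-1}(X_t=e_1)\le m/(4n)$.*

*Proof.* On $\Theta'$, the Hessian of $\mathcal L_{t-1}$ is diagonal, with entries in $[h/2,4h]$. Write $\theta_t=o+ry$ and $W=W_t$, and let the subscript $\perp$ denote the last $p$ coordinates. If $X_t=e_1$, then $y_1\ge1-\epsilon$, and so $\|y_\perp\|\le\sqrt{2\epsilon}$. The optimality condition is
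$$W+g+rG(y-e_1)+\nu y=0,\qquad\nu\ge0,$$
where $G$ is the average Hessian between $\theta_\star$ and $\theta_t$. Its first coordinate gives $\nu\le2|W_1|+12hr$. The other coordinates then give
$$\|W_\perp+g_\perp\|\le(4hr+\nu)\|y_\perp\|\le\sqrt{2\epsilon}\,(16hr+2|W_1|).$$

Given the past, the coordinates of $W$ are independent, with variances in $[s^2,8s^2]$ for $s^2=a^2h/2$. Condition on $W_1$ and apply Claim 2, using $\|g_\perp\|\ge hr/4$. For a standard normal $Z$ we have $(\mathbb E|Z|^p)^{1/p}\le\sqrt p$, so
$$\mathbb P_{t-1}(X_t=e_1)\le(6\sqrt{2\epsilon})^p\,\mathbb E\Big(64+\frac{2\sqrt8\,|Z|}{\sqrt p}\Big)^p\le(600\sqrt\epsilon)^p=\frac m{4n}.\qquad∎$$

**All rounds are typical with constant probability.** Draw in advance an independent sequence of rewards for each arm.

The coordinate $g_2=-\lambda c_0-J$ is fixed after the warm-up, where $J$ is the sum of the $m$ centred rewards of $e_2$. The variance $\sigma^2$ of $J$ is at least $mv/2\ge32M^2$. Lemma 1 of Janz et al. (2024) states that a centred draw from $Q_u$ has moment generating function at most $e^{s^2\dot\mu(u)}$ for $|s|\le\log(2)/M$. Hence $\mathbb E\cosh(J/\sigma)\le e$, which gives $\mathbb EJ^4\le24(e-3/2)\sigma^4\le30\sigma^4$. Consequently,
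$$\mathbb Eg_2^2=\lambda^2c_0^2+\sigma^2\ge h^2r^2/4,\qquad\mathbb Eg_2^4\le240\,(\mathbb Eg_2^2)^2.$$
By the Paley–Zygmund inequality, $E_1=\{|g_2|\ge hr/4\}$ has probability at least $(9/16)/240>1/500$.

Let $E_2$ be the event that the first $2m$ partial sums of the centred rewards of $e_1$ have magnitude at most $4\sqrt{mv}=4mvr$. It is independent of $E_1$, and has probability at least $3/4$ by Kolmogorov's inequality. On $E_2$, we have $|g_1|\le4hr$ as long as $e_1$ has been played at most $2m$ times.

Let $N$ count the typical rounds in which $e_1$ is played. Lemma 3 gives $\mathbb E[N\mid E_1]\le m/4$, so $\mathbb P(N\ge m\mid E_1)\le1/4$. Thus $E_1\cap E_2\cap\{N<m\}$ has probability at least $1/1000$. On this event every round is typical, since a first atypical round would have to follow more than $m$ plays counted by $N$.

The arm $0$ is then played at least $n-\tau-m\ge n/2$ times, at a total cost of at least
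$$nv\epsilon r/4\ge c\sqrt{nv}\,(n/m)^{1/2-2/p}.$$
The warm-up costs at least $(d-1)mvc_0/2$. Since $1/2-2/p=\alpha_d$ and $\dot\mu_\star\le2v$, the theorem follows. ∎

## D PROOF FOR FIXED FEASIBLE SETS (THEOREM 3)

**The instance.** Let $\theta_\star$ be a point of largest norm in $\Theta'$. Choose a ball $o+\varrho B_2^d\subset\Theta'$ whose centre is not on the line $\mathbb R\theta_\star$. Choose an orthonormal basis in which $e_2$ is a positive multiple of $\theta_\star-o$ and $\theta_\star=p_1e_1+p_2e_2$ with $p_1>0$. Since $\|o\|<\|\theta_\star\|$, also $p_2>0$. Take $c'=p_1/8$, and set
$$(N,\epsilon)=\big(\lceil n^{2/(d+2)}\rceil,\,N^{-2}\big)\ \text{ in case (i)},\qquad(N,\epsilon)=\big(1,\,n^{-2/(d-2)}\big)\ \text{ in case (ii)}.$$
Let $w=e_2-(p_2-\epsilon)e_1/p_1$, so that $w^\top\theta_\star=\epsilon$. The arms are
$$x_0=e_1/2,\qquad x_\star=x_0+\eta w,\qquad z_j=\frac{p_1}{8S}e_j\quad(2\le j\le d),$$
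where $\eta>0$ is chosen below. With $\chi=2p_1+2p_2(p_2-\epsilon)/p_1$, which is positive for large $n$,
$$\theta_\star=p_2w+\chi x_0=(p_2-\chi\eta)w+\chi x_\star.\tag{5}$$
We take $\eta$ small enough that $\chi\eta\le p_2$ and $\|x_\star\|\le1$.

In case (i), the warm-up plays $x_0$ and $z_2$ each $m$ times, and $z_3,\dots,z_d$ each $mN$ times. Some $m=O(\beta^{-2})$ gives $H_\tau\succeq\beta^{-2}I$, and hence Assumption 2.

Below, $\lesssim$ hides constants and powers of $\log n$ that do not depend on $\eta$.

On $\mathcal G_t$, (2) gives $x_0^\top\theta_t\ge p_1/2-2a\Gamma\beta>p_1/8\ge z_j^\top\theta_t$, so no $z_j$ is played. Call round $t=\tau+i$ *regular* if $\mathcal G_{\tau+1},\dots,\mathcal G_{t-1}$ hold and $x_\star$ has been played fewer than $\eta^{-2}$ times since the warm-up. Put $\epsilon_i=\epsilon+i^{-1/2}$.

**Lemma 4.** *In a regular round, $\mathbb P_{t-1}(\mathcal G_t\cap\{X_t=x_\star\})\lesssim(N\epsilon_i)^{(d-2)/2}$.*

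*Proof.* Suppose that $\mathcal G_t$ holds and $X_t=x_\star$. Write $\delta=\theta_t-\theta_\star$ and $H=H_{t-1}$. Since $x_\star$ is preferred to $x_0$, we have $w^\top\delta\ge-\epsilon$.

One of $x_0,x_\star$, call it $x$, has been played at least $(i-1)/2$ times. Hence $\|x\|^2_{H^{-1}}\le2\kappa/i$, and (2) gives $|x^\top\delta|\lesssim i^{-1/2}$. Using $\|\theta_t\|\le\|\theta_\star\|$ and (5),
$$\|\delta\|^2\le-2\theta_\star^\top\delta\le2p_2\epsilon+2\chi|x^\top\delta|\lesssim\epsilon_i.\tag{6}$$
We may assume that (6) forces $\|\delta\|\le\varrho/2$. Otherwise $\epsilon_i\gtrsim1$ and the lemma is trivial.

Let $\zeta=-W_t-\nabla\mathcal L_{t-1}(\theta_\star)$. The optimality condition reads $\zeta=G\delta+\nu$. Here $\nu$ lies in the normal cone of $\Theta'$ at $\theta_t$, and $G\preceq2H$ is the average Hessian between $\theta_\star$ and $\theta_t$. We have $\|\zeta\|_{H^{-1}}=a\|\xi_t\|\le a\Gamma$ and $\|G\delta\|_{H^{-1}}\le4a\Gamma$. Therefore
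$$|\nu_2|\le5a\Gamma\sqrt{H_{22}}\lesssim1.$$
The last step uses regularity, as each play of $x_\star$ adds at most $L\eta^2$ to $H_{22}$. Because $o+\varrho B_2^d\subset\Theta'$,
$$\varrho\|\nu\|\le\nu^\top(\theta_t-o)\le\|\theta_\star-o\|\,\nu_2+\varrho\|\nu\|/2.$$
Thus $\|\nu\|\lesssim1$.

Let $P$ be the projection onto the last $d-2$ coordinates. In case (i), $\|P\nu\|\lesssim1=N\sqrt\epsilon$. In case (ii), either $\nu=0$, or $\nu$ is parallel to $\theta_t$ and $\|\theta_t\|=S$. As $P\theta_t=P\delta$, this gives $\|P\nu\|\lesssim\|\delta\|$.

All Hessians commute with $P$, and on the range of $P$ the eigenvalues of $H$ are $\tilde\Theta(N)$. So in both cases (6) yields $\|P\zeta\|\lesssim N\sqrt{\epsilon_i}$.

On $\mathcal E_{t-1}$ and given the past, $P\zeta$ is a $(d-2)$-dimensional Gaussian vector. By Lemma 1, its covariance has eigenvalues $\gtrsim N$. Bounding its density by the maximum value proves the lemma. ∎

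Since $(d-2)/4>1$, the expected number of regular rounds in which $\mathcal G_t$ holds and $X_t=x_\star$ is
$$\lesssim n(N\epsilon)^{(d-2)/2}+\sum_{i\ge1}\min\{1,(N^2/i)^{(d-2)/4}\}\lesssim N^2.$$
Write this bound as $\Lambda N^2$, where $\Lambda\ge\log n$ is polylogarithmic and does not depend on $\eta$. Choose $\eta^{-2}=4\Lambda N^2$, which meets the earlier conditions on $\eta$ for large $n$.

By Markov's inequality, with probability at least $3/4-2/n$ the count is below $\eta^{-2}$ and all the events $\mathcal G_t$ hold. By induction, every round is then regular. The arm $x_0$ is therefore played at least $n-\tau-\eta^{-2}\ge n/2$ times, each time at a cost of at least $\eta\epsilon/\kappa$. The regret is $\tilde\Omega(n\epsilon/N)$, which is the stated bound in each case. ∎

## E PROOF FOR PROPER METHODS (THEOREM 4)

Put $v=\dot\mu(0)$ and $\epsilon=\frac12(2n)^{-2/(k-1)}$. For a unit vector $u\in\mathbb R^k$, consider the instance with parameter $\theta_u=(1,ru)$ and arms
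$$0,\qquad x_u=\tfrac12\big(-(1-\epsilon)r,\,u\big),\qquad z_{\pm i}=\tfrac12\big(-1/M,\,\pm e_i\big)\quad(1\le i\le k).$$

The warm-up plays each $z_{\pm i}$ exactly $m$ times. The uniform design on these arms has second moment matrix $\bar V=\frac14\operatorname{diag}(M^{-2},I_k/k)$. Every arm satisfies $\|x\|^2_{\bar V^{-1}}\le k+1$, so this design is G-optimal for every $u$.

The arms $z_{\pm i}$ have negative value on $\Theta'$, and are never played again. The arm $x_u$ can be played only if $\theta_t$ lies in the cap
$$C_u=\{(1,ry):\|y\|\le1,\ u^\top y\ge1-\epsilon\}.$$

Define the *null run* of the method by giving it the warm-up data and then, in every round, the arm $0$ with an independent reward from $Q_0$. Under $\theta_u$, the true run can be coupled to agree with the null run until the latter enters $C_u$.

First generate the warm-up data from the parameter $(1,0)$. The law of the null run then does not depend on $u$. If $u$ is uniform on the sphere, $1-u_1^2$ has the $\mathrm{Beta}((k-1)/2,1/2)$ law, whose distribution function at $x$ is at most $x^{(k-1)/2}$. A fixed point of $\Theta'$ therefore lies in $C_u$ with probability at most
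$$\tfrac12(2\epsilon)^{(k-1)/2}=\frac1{4n}.$$
By a union bound and averaging, there is a $u$ for which the null run enters $C_u$ with probability at most $1/4$.

Now generate the warm-up data from $\theta_u$. The natural parameters of the warm-up arms have magnitude at most $3/(4M)$, so their variances are at most $3v$. The relative entropy between the two warm-up laws is therefore at most
$$2m\sum_{i=1}^k\frac{3v}2\Big(\frac{ru_i}2\Big)^2=\frac34mvr^2\le\frac18.$$
By Pinsker's inequality, the null run now enters $C_u$ with probability at most $1/2$.

If it does not enter, the method plays the arm $0$ in all $n-\tau\ge n/2$ remaining rounds. Each costs $\mu(\epsilon r/2)-\mu(0)\ge v\epsilon r/4$, and so
$$R(n)\ge\frac{nv\epsilon r}8\ge\frac{vr}{32}\,n^{(k-3)/(k-1)}.\qquad∎$$
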